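# Learning Rankings that Serve Hidden Minorities

Claude

*Autonomous unpublished manuscript*

## Abstract

Diverse rankings are meant to serve users who interpret a query differently, yet the algorithms that learn them are judged by total clicks. We ask what can be promised to *every* group of users with a common relevant document, when the search engine sees only first clicks and is never told who belongs to which group. We determine the best promise exactly, for every page length $k\ge2$ and every group size. For even $k$, a group can be guaranteed a positive share of satisfied users if and only if it makes up more than $1/(k+1)^2$ of the traffic. Groups a few times larger can be served as well as if all relevance judgments were revealed. The optimum is attained, for arbitrarily changing users, by a single bandit that rewards clicks at some ranks and penalizes clicks at others.

## 1. Introduction

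Radlinski, Kleinberg and Joachims (2008) showed that diverse rankings can be learned from clicks. Their Ranked Bandits Algorithm (RBA) asymptotically satisfies at least $1-1/e$ times as many users as the best page of $k$ documents. The motivation is that a query such as *jaguar* has several meanings. The guarantee, however, says nothing about the users behind any particular meaning. RBA can abandon almost every member of a group that makes up less than $1/(k+1)$ of the traffic.

If the groups were known, a small one could be given a slot now and then. But users are anonymous, and each reveals at most one click. A document with a modest click rate might be the only one that some minority wants, or it might be redundant. We ask how much can be guaranteed to such a minority, and give three answers.

First, we find the optimal guarantee for groups that make up a fraction $\beta$ of the users. It is zero up to a threshold $\beta_0\approx1/(k+1)^2$. From a second threshold $\beta_1\approx\pi^2/(4(k+1)^2)$ onward, it equals the best guarantee possible with complete feedback. Between the two it is given by a Chebyshev polynomial.

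Second, one algorithm comes within $O(1/k)$ of the optimum for all group sizes at once.

Third, small groups are inherently slow to find. Up to factors polynomial in $k$ and in the number of documents, the number of users needed is $\exp(\Theta(1/(k\beta)))$.

## 2. Related Work

Streeter and Golovin (2008) obtained the $1-1/e$ guarantee for general submodular payoffs. Pasteris et al. (2024) improved the regret for a class of payoffs that includes ours, by drawing all $k$ documents independently from one exponentially weighted distribution. We adopt their architecture and change the rewards. Steering a coverage algorithm with an auxiliary objective also appears in the local search of Filmus and Ward (2012). All of these results concern total payoff. Guarantees for separate groups have been studied in search (Dang & Croft, 2012) and in online learning (Blum & Lykouris, 2020), with the query aspects or the group memberships given.

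The closest work is on approval voting. Justified representation (Aziz et al., 2017) protects groups with $\beta\ge1/k$. The stable lotteries of Cheng et al. (2020), specialized to our payoff, leave at most a fraction $1/(k\beta)$ of a group unserved. For lotteries over single candidates, maximizing the Nash product protects groups of every size (Aziz et al., 2019), and its optimality condition is the model for our analysis. These rules need complete ballots. Halpern et al. (2023) and Lindeboom et al. (2025) choose representative or diverse committees by questioning voters about a few candidates at a time. We know of no earlier work that determines what limited feedback allows for groups below the quota $1/k$.

Our square-law threshold is related to approximate inclusion-exclusion (Linial & Nisan, 1990), from which we take the use of Chebyshev polynomials and matched moments. The square interpolation nodes in Section 5.6 are familiar from dual polynomials for OR (Špalek, 2008).

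## 3. Problem Formalization

There is a set $\mathcal D$ of $n$ documents, with $n>k\ge2$. User $t\in\{1,\dots,T\}$ has a relevant set $A_t\subseteq\mathcal D$. These sets are arbitrary but fixed in advance. The algorithm presents $k$ distinct documents in order, and the user clicks on the first relevant one. A user who clicks is *served*, and any other user *abandons*. As in Radlinski et al. (2008), users who click at random are handled by drawing their coins in advance and letting $A_t$ be the documents they would click on.

A *group* is any set $G$ of users to all of whom some one document is relevant. It may depend on the whole sequence $A_1,\dots,A_T$, but not on the algorithm's coins. We call a share $\rho$ *attainable at size $\beta$* if, for every $n$, some algorithm ensures

$$\mathbf E[\text{number of users served in }G]\ \ge\ \rho|G|-o(T)$$

uniformly over all sequences and all groups with $|G|\ge\beta T$. The $o(T)$ term may depend arbitrarily on $n$, $k$ and $\beta$.

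We now describe the answer. With $c_k=\frac1k(1-\frac1k)^{k-1}$, let

$$\bar\rho(\beta)=\begin{cases}1-(1-\beta)^k&\text{if }\beta\le1/k,\\ 1-c_k(1/\beta-1)&\text{if }\beta\ge1/k.\end{cases}$$

Put $\alpha=\pi/(2k+2)$. Let $\gamma=1$ for even $k$ and $\gamma=\cos^2\alpha$ for odd $k$. Writing $C_j$ for the Chebyshev polynomial of degree $j$, define

$$Z^*(p)=\cos^2\!\big((k+1)\arcsin\sqrt{\gamma p}\,\big)=\frac{1+C_{k+1}(1-2\gamma p)}2,\qquad R^*(p)=\frac{1-Z^*(p)}p,$$

$$\beta_0=\frac1{\gamma(k+1)^2},\qquad\beta_1=\frac{\sin^2\alpha}\gamma .$$

Note that $\beta_1\le\tan^2\alpha\le4/(k+1)^2\le1/k$. We will see in Lemma 4 that $R^*$ decreases strictly on $[0,\beta_1]$, from $1/\beta_0$ to $1/\beta_1$. For $\beta\in[\beta_0,\beta_1]$, let $q(\beta)$ be the solution of $R^*(q)=1/\beta$ in that interval. Theorems 1 and 2 show that **the largest attainable share is the continuous function**

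$$\rho_k(\beta)=\begin{cases}0&\text{if }\beta\le\beta_0,\\ 1-(1-q(\beta))^k&\text{if }\beta_0\le\beta\le\beta_1,\\ \bar\rho(\beta)&\text{if }\beta\ge\beta_1.\end{cases}\tag{1}$$

For comparison, RBA attains no positive share at any size below $1/(k+1)$. Draw users independently from $k+1$ disjoint topics with one document each and distinct frequencies near $1/(k+1)$. By induction on $i$, the no-regret property forces rank $i$ to select the $i$th most popular document in all but $o(T)$ rounds in expectation. The last topic is therefore almost never shown.

## 4. Learning Algorithm

The algorithm keeps one distribution over documents and samples the page from it. A click on the $i$th sample earns a reward $g_i$, which may be negative.

The rewards come from a *profile*, by which we mean a polynomial $Z$ of degree at most $k+1$ with

$$Z(0)=1,\qquad Z(1)=0,\qquad 0\le Z\le1\ \text{ on }[0,1].$$

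They are the coefficients in the expansion

$$R(p):=\frac{1-Z(p)}p=1+\sum_{i=1}^kg_i(1-p)^i.\tag{2}$$

**Algorithm 1** Signed Rewards

1. **input:** rewards $g_1,\dots,g_k$ and a positive bound $K\ge\max_i|g_i|$
2. $\eta\leftarrow\sqrt{\ln n/(4K^2knT)}$, and $w_1\leftarrow$ the uniform distribution on $\mathcal D$
3. **for** $t=1,\dots,T$ **do**
   - draw $b_1,\dots,b_k$ independently from $w_t$
   - display them in order, dropping repeats and padding at the bottom
   - $I\leftarrow$ the least $i$ such that $b_i$ is the clicked document, or $\infty$ if there is none
   - for each $d$, set $\ell_t(d)\leftarrow\frac1{w_t(d)}\sum_{i:\,b_i=d}\big(K-g_i\mathbf 1[I=i]\big)$
   - set $w_{t+1}(d)\propto w_t(d)e^{-\eta\ell_t(d)}$

For example, when $k=2$ the profile $Z^*$ gives $R^*(p)=(3-4p)^2$, so $g_1=-8$ and $g_2=16$. A document is penalized for being clicked first, and earns twice as much for rescuing a user who skipped the first result. This rule serves a positive share of every group larger than $1/9$.

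## 5. Theoretical Analysis

Write $p_t=\sum_{d\in A_t}w_t(d)$. Given $w_t$, user $t$ abandons with probability at most $(1-p_t)^k$.

### 5.1. The Offline Problem

If all users were known, we could take the distribution $w$ that maximizes the Nash product $\prod_tp_t$ over users with $A_t\ne\emptyset$. Its first-order condition gives $\sum_{t\in G}1/p_t\le T$ for every group $G$. To turn this into a share, we bound $(1-p)^k$ by an affine function of $1/p$.

**Lemma 1.** *For $0<\beta\le1/k$ let*

$$c=k\beta^2(1-\beta)^{k-1},\qquad\mu=(1-\beta)^{k-1}\big(1-(k+1)\beta\big),\qquad F(p)=1+\frac{\mu p-p(1-p)^k}c .$$

*Then $F(p)\ge(1-p/\beta)^2(1-p)^{k-1}$ on $[0,1]$. In particular, $(1-p)^k\le\mu+c/p$ on $(0,1]$.*

*Proof.* The line $c+\mu p$ is tangent to $p(1-p)^k$ at $\beta$. Put $u=1-p$ and $v=1-\beta$. Then $cF(p)=(p-\beta)^2Q(u)$, where $Q(u)$ is the second divided difference of $z^{k+1}-z^k$ at $v,v,u$. Explicitly,

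$$Q(u)=\sum_{i=0}^{k-1}v^{k-2-i}\big(1-(k-i)\beta\big)u^i .$$

The coefficients are nonnegative, so $Q(u)\ge u^{k-1}Q(1)$. Finally, $F(0)=1$ gives $Q(1)=c/\beta^2$. □

For $\beta>1/k$ we use the pair belonging to $1/k$, which is $(\mu,c)=(-c_k,c_k)$. Then for every $\beta\in(0,1]$,

$$\mu+c/\beta=1-\bar\rho(\beta)\qquad\text{and}\qquad0<c\le\beta.\tag{3}$$

Thus $k$ independent draws from the Nash distribution give the share $\bar\rho(\beta)$. The difficulty online is that clicks on $k$ such draws provide unbiased estimates only of polynomials in $p_t$. The polynomial $R$, which lies between $0$ and $1/p$, will take the place of $1/p$.

### 5.2. Analysis of Signed Rewards

Call $(\mu,c)$ a *certificate* for a profile if $c\ge0$ and

$$(1-p)^k\le\mu+cR(p)\qquad\text{for all }p\in[0,1].\tag{4}$$

**Lemma 2.** *If $(\mu,c)$ is a certificate, then in every group $G$ the expected number of users who abandon is at most*

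$$\mu|G|+c\big(T+4K\sqrt{knT\ln n}\big).$$

*Proof.* Let $\psi(p)=\sum_ig_i(1-p)^{i-1}$ and $X_t(d)=\mathbf 1[d\in A_t]$. Given $w_t$, the event that $I=i$ and $b_i=d$ has probability $X_t(d)w_t(d)(1-p_t)^{i-1}$. Hence

$$\mathbf E[\ell_t(d)\mid w_t]=kK-X_t(d)\psi(p_t).$$

If $d$ is drawn $N_d$ times, then $0\le\ell_t(d)\le2KN_d/w_t(d)$. Also $\mathbf E[N_d^2\mid w_t]\le kw_t(d)+k^2w_t(d)^2$. Therefore

$$\mathbf E\sum_dw_t(d)\ell_t(d)^2\le4K^2(kn+k^2)\le8K^2kn.$$

For nonnegative losses, exponential weighting satisfies the standard bound

$$\sum_t\big(\langle w_t,\ell_t\rangle-\ell_t(d)\big)\le\frac{\ln n}\eta+\frac\eta2\sum_t\sum_{d'}w_t(d')\ell_t(d')^2$$

for every $d$ (see Lattimore & Szepesvári, 2020, Chapter 11). Taking expectations gives

$$\mathbf E\sum_t\big(X_t(d)-p_t\big)\psi(p_t)\le4K\sqrt{knT\ln n}.\tag{5}$$

By (2), $(1-p)\psi(p)=R(p)-1$. So for $X\in\{0,1\}$ we have the polynomial identity

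$$(X-p)\psi(p)=X\,R(p)+(1-X)\frac{Z(p)}{1-p}-1.\tag{6}$$

Both $R(p)$ and $Z(p)/(1-p)$ are nonnegative on $[0,1]$. Taking $d$ relevant to all of $G$, we obtain from (5) and (6) that

$$\mathbf E\sum_{t\in G}R(p_t)\le T+4K\sqrt{knT\ln n}.$$

Now sum (4) over $G$. □

**Lemma 3.** *If a profile has the form $Z(p)=\Phi((1-p)^L)$ with $\deg\Phi\le j$, then $|g_i|\le6^{j+1}$ for all $i$. In particular, $K=6^{k+2}$ is valid for every profile.*

*Proof.* By (2), each $g_i$ is a partial sum of the coefficients of $1-\Phi$. This polynomial is bounded by 1 on $[0,1]$, so its coefficients in the basis $C_s(2z-1)$ are at most 2 in absolute value. The coefficients of $C_s(2z-1)$ alternate in sign, so their absolute values sum to $|C_s(-3)|\le6^s$. Finally, $2\sum_{s\le j}6^s\le6^{j+1}$. □

### 5.3. The Optimal Profiles

Let $x_l=\sin^2(l\alpha)/\gamma$ for $1\le l\le k$. Then $\beta_1=x_1<\dots<x_k\le1$, and $x_k=1$ exactly when $k$ is odd. The trigonometric form of $Z^*$ shows the following.

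- The roots of $Z^*$ are a double root at each $x_l$ with $l$ odd and, when $k$ is even, a simple root at 1. In particular, $Z^*$ is a profile.
- The polynomial $R^*$ has degree $k$ and a double root at each $x_l$ with $l$ even.

**Lemma 4.** *For every $\beta\in(\beta_0,1]$ there is a profile with a certificate satisfying $\mu+c/\beta=1-\rho_k(\beta)$ and $c\le\beta$.*

*Proof.* **Case 1: $\beta\le\beta_1$.** We use $Z^*$, and write $R=R^*$.

We first show that all $k-1$ roots of $R'$ lie in $[x_2,1)$. There is one at each double root of $R$ and one between consecutive double roots. For even $k$ this accounts for all of them. For odd $k$ the remaining root lies in $(x_{k-1},1)$, because $R(x_{k-1})=0$, $R(1)=1$ and $R'(1)=-1$.

Since $R(0)>0=R(x_2)$, it follows that $R$ decreases strictly on $[0,x_2]$. On that interval $-R'(p)/(1-p)^{k-1}$ also decreases, because it is a positive constant times a product of factors $(r-p)/(1-p)$ with $r\in[x_2,1)$.

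Let $q=q(\beta)$, which is less than $x_2$. Choose $c>0$ and $\mu$ so that $\Delta(p)=\mu+cR(p)-(1-p)^k$ satisfies $\Delta(q)=\Delta'(q)=0$. The function $\Delta'(p)/(1-p)^{k-1}$ increases on $[0,x_2]$, so $\Delta\ge0$ there. At $x_2$ this says that $\mu\ge(1-x_2)^k$. As $R\ge0$, we get $\Delta\ge0$ on $[x_2,1]$ too. Hence $(\mu,c)$ is a certificate, and

$$\mu+c/\beta=\mu+cR(q)=(1-q)^k.$$

Since $\mu\ge0$, this also gives $c\le\beta$.

In the remaining cases we use the pair of Lemma 1, which satisfies (3). It suffices to treat $\beta_1\le\beta\le1/k$, since the profile for $1/k$ then works for all larger $\beta$. Multiplying (4) by $p$ shows that we need a profile with $Z\le F$. Write

$$Z_0(p)=(1-p/\beta)^2(1-p)^{k-1},\qquad\tau=\frac{k\beta}{1-\beta}.$$

Then $Z_0\le F$ by Lemma 1, and $\mu=(1-\beta)^k(1-\tau)$.

**Case 2: $\tau\ge8/9$.** We show that $Z_0$ is itself a profile. Only the bound $Z_0\le1$ on $[\beta,1]$ needs checking. The maximum there is

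$$\frac{(1-\beta)^{k+1}}{\beta^2}\cdot\frac4{(k+1)^2}\Big(\frac{k-1}{k+1}\Big)^{k-1}\ \le\ \frac{4/3}{\tau^2(1+1/k)^2(1+\tau/k)^{k-1}},$$

where we used $(1+\frac2{k-1})^{k-1}\ge3$. The last denominator is at least $(\frac89)^2(1+\frac8{9k})^k\ge(\frac89)^2\cdot\frac{17}9>\frac43$.

**Case 3: $\tau<8/9$.** We rescale odds so as to move the first root of $Z^*$ to $\beta$. Let $y=p/(1-p)$ and $y_l=x_l/(1-x_l)$, with $y_k=\infty$ for odd $k$. Since $1-p/x_l=(1-p)(1-y/y_l)$,

$$Z^*(p)=(1-p)^{k+1}\prod_{l\text{ odd}}(1-y/y_l)^2 .$$

Put $a=ky_1/\tau$, which is at most 1 because $\beta\ge x_1$. Define

$$Z(p)=(1-p)^{k+1}\prod_{l\text{ odd}}(1-ay/y_l)^2=(1-p+ap)^{k+1}\,Z^*\!\Big(\frac{ap}{1-p+ap}\Big).$$

The second expression shows that $Z$ is a profile.

Suppose that $y\le18\tau/k$, that is, $ay\le18y_1$. Whenever $y_3$ exists and is finite,

$$\frac{y_3}{y_1}=\frac{\sin^23\alpha}{\sin^2\alpha}\cdot\frac{\gamma-\sin^2\alpha}{\gamma-\sin^23\alpha}\ge\frac{\tan^23\alpha}{\tan^2\alpha}\ge9.$$

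So every factor of the product with $l\ge3$ is at most 1. The factor with $l=1$, multiplied by $(1-p)^2$, equals $(1-p/\beta)^2$. Hence $Z\le Z_0\le F$.

Suppose instead that $y>18\tau/k$. By Bernoulli's inequality and $17(1-\tau)\ge1+\tau$,

$$\Big(\frac{1-\beta}{1-p}\Big)^k=\Big(\frac{1+y}{1+\tau/k}\Big)^k\ge1+\frac{17\tau}{1+\tau/k}\ge\frac1{1-\tau}.$$

Thus $(1-p)^k\le\mu$, which gives $F\ge1\ge Z$. The point $p=1$ follows by continuity. □

**Theorem 1.** *For every $\beta\in(0,1]$ there are rewards for which Algorithm 1 serves, in expectation, at least a fraction*

$$\rho_k(\beta)-4\cdot6^{k+2}\sqrt{kn\ln n/T}$$

*of every group with $|G|\ge\beta T$.*

*Proof.* For $\beta\le\beta_0$ there is nothing to prove. Otherwise apply Lemma 2 with the profile of Lemma 4 and the bound $K$ of Lemma 3. Divide by $|G|$, and use $cT/|G|\le c/\beta\le1$. □

The same guarantee holds for any set of at least $j\beta T$ users who can all be served by $j$ documents: split the set into $j$ groups and add the bounds of Lemma 2.

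For $\beta\ge1/k$, another optimal choice is $R=1+(1-p)^k/c_k$, which rewards only the last rank. Up to scaling, its expected update is the one used by Pasteris et al. (2024). The new profiles are needed for groups below the quota.

### 5.4. No Algorithm Does Better

Our hard instances hide one document $d$. Users are drawn independently, and each is described by a random pair $(p,X)\in[0,1]\times\{0,1\}$. The document $d$ is relevant if $X=1$. Given the pair, each other document is relevant independently with probability $p$. We call the population *balanced* if

$$\mathbf E[(X-p)P(p)]=0\quad\text{for every polynomial }P\text{ of degree at most }k-1.\tag{7}$$

**Lemma 5.** *Take a balanced population and an event $S$, determined by $(p,X)$, that implies $X=1$. If $\Pr[S]>\beta$, then no share larger than $1-\mathbf E[(1-p)^k\mid S]$ is attainable at size $\beta$. This holds even if users report the relevance of all $k$ documents shown.*

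*Proof.* Consider a page containing $d$. Given $(p,X)$, any pattern of relevance on the other $k-1$ documents has probability $p^j(1-p)^{k-1-j}$ for some $j$. By (7), the $k$ relevance bits have the same joint law as if $d$ were an ordinary document.

Choose $d$ uniformly at random. The algorithm's observations are independent of $d$, so each page contains $d$ with probability $k/n$. Let $G$ consist of the users for whom $S$ occurs. The expected number of them who are served is at most

$$T\Pr[S]\,\big(1-\mathbf E[(1-p)^k\mid S]+k/n\big).$$

On the other hand, $G$ is a group, and $|G|\ge\beta T$ with probability tending to 1. An algorithm attaining $\rho$ therefore serves at least $\rho T\Pr[S]-o(T)$ of them in expectation. Let $T$ and then $n$ tend to infinity. □

**Theorem 2.** *No share larger than $\rho_k(\beta)$ is attainable at size $\beta$, even with unlimited computation and with the relevance of all displayed documents revealed.*

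*Proof.* The case $\beta=1$ is trivial. Since $\rho_k$ is continuous and vanishes up to $\beta_0$, Lemma 5 reduces the theorem to the following task. For each $b\in[\beta_0,1]$, find a balanced population and an event $S$ with $\Pr[S]=b$ and $\mathbf E[(1-p)^k\mid S]=1-\rho_k(b)$.

For $b\ge\beta_1$, let $X=1$ with probability $p$, so that (7) holds, and let $S=\{X=1\}$. If $b\le1/k$, take $p=b$. If $b>1/k$, take $p=1/k$ with probability $(1-b)/(1-1/k)$, and $p=1$ otherwise. In both cases $\Pr[S]=b$. The conditional expectations are $(1-b)^k$ and $c_k(1-b)/b$, as required.

For $\beta_0\le b<\beta_1$, put $x_0=q(b)<x_1$ and $\delta_l=\prod_{j\ne l}|x_l-x_j|^{-1}$, with indices in $\{0,\dots,k\}$. The $k$th divided difference vanishes on polynomials of degree at most $k-1$, so for these

$$\sum_{l=0}^k(-1)^l\delta_lP(x_l)=0.$$

For even $l$, give the pair $(x_l,1)$ weight $\delta_l/(1-x_l)$. For odd $l$, give the pair $(x_l,0)$ weight $\delta_l/x_l$. Normalizing these weights yields a balanced population. Let $S=\{p=x_0\}$, so that $\mathbf E[(1-p)^k\mid S]=1-\rho_k(b)$.

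To compute $\Pr[S]$, take the expectation of (6) for the profile $Z^*$. The left side gives zero by (7). On the right, $R^*$ vanishes at $x_l$ for even $l\ge2$. The polynomial $Z^*(p)/(1-p)$ vanishes at $x_l$ for odd $l$, including when $x_l=1$, since that root is then double. What remains is $0=\Pr[S]\,R^*(x_0)-1$, so $\Pr[S]=b$. □

For $\beta\ge\beta_1$ the populations above treat all documents alike. In that range the bound therefore holds even if all of $A_t$ is revealed after each round.

### 5.5. All Group Sizes at Once

The profiles of Lemma 4 depend on $\beta$. A Fejér kernel removes this dependence at a small cost, and also allows smaller rewards.

**Theorem 3.** *For every even $J$ with $2\le J\le k$ there are rewards for which Algorithm 1 serves, in expectation, at least a fraction*

$$\bar\rho(|G|/T)-\frac{18}J-24\cdot6^J\sqrt{kn\ln n/T}$$

*of every nonempty group $G$.*

*Proof.* Define $\Phi$ by $\Phi(\cos^2\phi)=\sin^2(J\phi)/(J\sin\phi)^2$. It is a polynomial of degree $J-1$ that maps $[0,1]$ to $[0,1]$, with $\Phi(1)=1$ and $\Phi(0)=0$. Let $L=\lfloor k/J\rfloor\ge k/(2J)$. Then $Z(p)=\Phi((1-p)^L)$ is a profile, and Lemma 3 allows $K=6^J$.

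Expanding $\Phi=J^{-2}\big|\sum_{j=0}^{J-1}e^{2\mathrm ij\phi}\big|^2$ gives

$$1-\Phi=\frac2{J^2}\sum_{j=1}^{J-1}\Big[(J-j)\sin^2(j\phi)+j\sin^2((J-j)\phi)\Big].$$

We have $|\sin J\phi|\le|\sin j\phi|+|\sin(J-j)\phi|$. By Cauchy–Schwarz, each bracket is therefore at least $\frac{j(J-j)}J\sin^2J\phi$. Summing, with $z=\cos^2\phi$,

$$1-\Phi(z)\ \ge\ \frac{J^2-1}3(1-z)\Phi(z)\ \ge\ \frac{J^2}4(1-z)\Phi(z).$$

For $p>0$ and $z=(1-p)^L$ we have $1-z\ge Lp/(1+Lp)$. With $\epsilon=8/(Jk)$, it follows that

$$\frac1{R(p)}=p\Big(1+\frac Z{1-Z}\Big)\le p+\frac{4p}{J^2}+\frac4{J^2L}\le\Big(1+\frac4{J^2}\Big)(p+\epsilon).$$

Let $x=\min(1,p+\epsilon)$. Then $p+\epsilon\le(1+\epsilon)x$ and $\epsilon\le8/J^2$, so $1/x\le(1+10/J)R(p)$. Take $\beta=|G|/T$ and the pair $(\mu,c)$ in (3). Lemma 1 gives

$$(1-p)^k\le(1-x)^k+k\epsilon\le\mu+\frac8J+c\Big(1+\frac{10}J\Big)R(p).$$

This extends to $p=0$ by continuity, so we have a certificate. Apply Lemma 2, and use (3) and $1+10/J\le6$. □

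With $J\in\{k-1,k\}$, the long-run loss against $\bar\rho$ is $O(1/k)$ at every size. By Theorem 2 this order cannot be improved, since $\bar\rho(\beta_0)=\Theta(1/k)$.

### 5.6. The Number of Users Needed

The exponential factor in Theorem 3 is necessary. Write $\theta=k\beta$ for the number of slots that a group would receive in proportion to its size.

**Theorem 4.** *Let $\beta\ge\beta_0$, $\theta\le1/14$ and $J=\lfloor1/(14\theta)\rfloor$. For every $n$, $T$ and algorithm using first clicks, there are a document $d$ and an i.i.d. population with the following property. A fraction at least $\beta$ of the population has $A_t=\{d\}$, and each such user is served with probability at most*

$$\frac kn\big(1+\theta e^{-J}T\big).$$

*Proof.* Take the nodes $s_l=5\beta l^2$ for $1\le l\le J$. Since $\beta\ge1/(k+1)^2$, we have $s_J\le5/(196k^2\beta)<1/2$. The Lagrange weights for extrapolating from these nodes to 0 are

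$$\lambda_l=\prod_{j\ne l}\frac{j^2}{j^2-l^2}=\frac{2(-1)^{l+1}(J!)^2}{(J-l)!\,(J+l)!},\qquad|\lambda_l|\le2.$$

We build a population as in Section 5.4.

- The pair $(0,1)$ has probability $\beta$.
- For odd $l$, the pair $(s_l,0)$ has probability $\beta|\lambda_l|/s_l$.
- For even $l$, the pair $(s_l,1)$ has probability $\beta|\lambda_l|/(1-s_l)$.

These probabilities sum to at most $\beta+\frac25\sum_ll^{-2}<1$, and the rest goes to $(0,0)$. For $P(p)=(1-p)^j$ with $j<k$, the interpolation error formula gives

$$\big|\mathbf E[(X-p)P(p)]\big|=\beta\Big|P(0)-\sum_l\lambda_lP(s_l)\Big|\le\beta\frac{k^J}{J!}\prod_ls_l\le\beta(5\theta J)^J\le\beta e^{-J}.$$

Compare this population with a reference population that has the same law of $p$ but treats $d$ as an ordinary document. On a page without $d$, the feedback has the same law under both. On a page with $d$, the probability of no click in any given prefix differs by at most $\beta e^{-J}$. The two laws of the click position are then within total variation distance $\theta e^{-J}$.

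Couple the two runs of the algorithm until their feedback first differs. They separate with probability at most $\theta e^{-J}$ times the expected number of rounds in which the reference run shows $d$. The reference run does not depend on $d$, so we can choose a $d$ that it shows in at most $kT/n$ rounds in expectation. In the actual run, a uniformly random round then shows $d$ with probability at most $\frac kn(1+\theta e^{-J}T)$. A user with $A_t=\{d\}$ is served only when $d$ is shown. This proves the bound, where the probability is taken over a uniformly random arrival time. □

Suppose that $\beta\ge\beta_1$ and $\theta\le1/14$, so that the optimal share lies between $\theta-\theta^2/2$ and $\theta$. For $n\ge4k/\theta$, Theorem 4 shows that reaching the share $\theta/2$ requires

$$T\ge\frac n{4k}\,e^{\lfloor1/(14\theta)\rfloor}.$$

Conversely, $T=e^{O(1/\theta)}kn\ln n$ suffices. Apply Theorem 3 with the least even $J\ge72/\theta$. If that $J$ exceeds $k$, then $k=O(1/\theta)$ and Theorem 1 gives the claim.

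## 6. Evaluation

The table evaluates (1) at common page lengths. The entries are worst-case values computed from the formula, without simulation.

| $k$ | RBA guarantees nothing below | Nothing is attainable up to $\beta_0$ | First clicks match full feedback from $\beta_1$ | Optimal share for a 5% group |
|---|---|---|---|---|
| 2 | 33.3% | 11.1% | 25.0% | 0 |
| 5 | 16.7% | 2.98% | 7.18% | 0.20 |
| 10 | 9.09% | 0.83% | 2.03% | 0.40 |
| 20 | 4.76% | 0.23% | 0.56% | 0.64 |

For $k=2$, the population that hides a minority can be checked by hand. One ninth of the users want only $d$. Two thirds reject $d$ and accept each other document with probability $1/4$. The remaining two ninths accept $d$, and accept each other document with probability $3/4$. Every document is then relevant to $1/3$ of the users, and every pair is jointly relevant to $1/6$. No sequence of two-document pages can single out $d$.

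## 7. Conclusions and Extensions

We have determined how much a ranking learned from clicks can guarantee to groups of users that it cannot identify. A page with $k$ slots can protect groups down to a size of about $1/k^2$, and no further. Observing every displayed document's relevance, in place of only the first click, does not improve the long-run guarantee at any size.

Our profiles for small groups do not come with RBA's bound on total clicks, since serving many small topics takes slots from popular ones. The exact tradeoff between the two guarantees remains open, as does the constant in the exponent of the learning time.
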